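# Multi-player bandits with groups of similar arms: a sharp threshold for learning without communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $m$ players who share a $K$-armed Bernoulli bandit, $m<K$, for a known number $T$ of rounds. They have common randomness, but can neither communicate nor detect collisions. For $m\ge2$, it is known that no strategy has regret of order $\log(T)/\Delta$ for all gaps $\Delta$ at once. We determine exactly when unknown groups of arms with equal means remove this obstacle.

If every group has at least $q$ arms and $K\ge 3q$, the threshold is $m=2q$. For $m<2q$, a strategy that is not told $q$, and with high probability never collides, has regret $O(m^6K\log(KT)/\Delta)$ on every such instance. For $m\ge2q$, every strategy has regret at least $\sqrt T/\Delta$ on some such instance, up to factors polynomial in $m$ and $\log T$.

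More generally, we classify all sets of instances closed under relabelling the arms and under nondecreasing maps of the means. The logarithmic rate is attainable if and only if the $m+1$ largest means of every instance take at most two values. Otherwise, the optimal trade-offs between gaps are those of the unstructured problem, up to factors polynomial in $m$, $K$ and $\log T$.

## 1 Introduction

In a multi-player bandit, several learners use the same arms, and learners who pick the same arm in the same round get nothing. The usual example is a set of radios choosing channels with no central controller. Such resources often come in identical copies. This paper asks how much that redundancy helps the players to coordinate.

Formally, an instance is a vector $\mu\in[0,1]^K$ of Bernoulli means, with order statistics $\mu_{(1)}\ge\dots\ge\mu_{(K)}$. There are $m<K$ players, who know the horizon $T\ge2$. In each round, each player pulls an arm and observes an independent sample from it, whether or not there is a collision. A player's choice depends only on her own past observations, her private randomness and a random variable shared by all players. The team is paid for the arms pulled by exactly one player. This is the model of Liu and Sellke [2022].

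For a set $P$ of arms, write $\mu(P)=\sum_{a\in P}\mu_a$, and let $V^\star=\mu_{(1)}+\dots+\mu_{(m)}$.

**Definition 1** (Regret and gap). *Let $P_t$ be the set of arms pulled by exactly one player in round $t$. The regret and the gap are*
$$\mathcal R(\mu,T)=\mathbb E_\mu\sum_{t=1}^T\big(V^\star-\mu(P_t)\big),\qquad \Delta(\mu)=\min\{V^\star-\mu(P):|P|=m,\ \mu(P)<V^\star\}.$$
*If all means are equal, we set $\Delta(\mu)=1$.*

Thus $0<\Delta(\mu)\le1$. The gap equals $\mu_{(m)}-\mu_{(m+1)}$ whenever that difference is positive.

**Groups of similar arms** A *group* is a maximal set of arms with the same mean. Following Pesquerel, Saber and Maillard [2021], let $\mathcal B_q$ be the set of instances whose groups all have at least $q$ arms. The groups themselves are unknown. We treat $\mathcal B_q$ as one member of a larger family.

**Definition 2** (Group structure). *A nonempty set $\mathcal B\subseteq[0,1]^K$ is a group structure if it is closed under permutations of the arms, and under $\mu\mapsto(\varphi(\mu_a))_a$ for every nondecreasing $\varphi:[0,1]\to[0,1]$.*

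A group structure constrains the sizes and the order of the groups, but not their members or their means. One property turns out to decide its difficulty.

**Definition 3** (Two-level instance). *An instance is two-level if $\mu_{(1)},\dots,\mu_{(m+1)}$ take at most two distinct values.*

Every instance of $\mathcal B_q$ is two-level when $m<2q$.

**Regret lower bounds overview** For a given strategy, define its regret curve on $\mathcal B$, and define the complexity of $\mathcal B$, by
$$F(\delta)=\sup\{\mathcal R(\mu,T):\mu\in\mathcal B,\ \Delta(\mu)\ge\delta\},\qquad \mathfrak C_T(\mathcal B)=\inf_{\text{strategies}}\ \sup_{\mu\in\mathcal B}\ \Delta(\mu)\,\mathcal R(\mu,T).$$
For one player, the benchmark rate is $\log(T)/\Delta$ [Lai and Robbins, 1985]. Pesquerel et al. [2021] showed that on $\mathcal B_q$ its asymptotic constant is divided by a factor between $q$ and $2q$.

For $m\ge2$ and no structure, Liu and Sellke [2022] showed that this rate is out of reach. Up to factors polynomial in $K$ and $\log T$, the best curves are staircases: one chooses scales $1=\delta_0>\delta_1>\cdots$ and pays $1/(\delta_k\delta_{k+1})$ for gaps in $(\delta_{k+1},\delta_k]$. Their proof varies three individual arms, so it does not apply to $\mathcal B_q$ for $q\ge2$.

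**Existing strategies** For one player, `IMED-EC` [Pesquerel et al., 2021] exploits $\mathcal B_q$ when $q$ is known. Bandits with many optimal arms are studied by Zhu and Nowak [2020], de Heide et al. [2021] and Ji et al. [2026].

For several players, regret of order $\log(T)/\Delta$ is possible when collisions affect the observations and can carry messages [Huang et al., 2022; Pacchiano et al., 2023]. Without that channel, Bubeck and Budzinski [2020] treated two players and three arms. Bubeck, Budzinski and Sellke [2021] then obtained regret $O(mK^{11/2}\sqrt{T\log T})$ without collisions. Liu and Sellke [2022] attained each staircase with a factor $O(mK^6\log^2(KT))$. Their gap is $\mu_{(m)}-\mu_{(m+1)}$, which is zero whenever a group straddles position $m$.

**Goal** For one player, groups improve a constant. We ask when they change the order of the regret, by making communication unnecessary.

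**Outline and contributions** Section 2 shows that a group structure with a single instance that is not two-level suffers the whole staircase trade-off. Section 3 introduces `STAG`, a strategy that takes no structural information as input. Section 4 shows that it has regret of order $\log(T)/\Delta$ on all two-level instances, while attaining any chosen staircase on the others.

Together these results classify all group structures. In particular, for fixed $m<K$ with $K\ge3q$,
$$\mathfrak C_T(\mathcal B_q)=O(\log T)\ \text{ if } m<2q,\qquad \mathfrak C_T(\mathcal B_q)=\widetilde\Theta(\sqrt T)\ \text{ if } m\ge2q .$$
Section 5 gives further examples. The remaining proofs are in the appendices.

## 2 A regret lower bound with polynomial and logarithmic regimes

Throughout, $c$ and $C$ denote positive universal constants.

**Theorem 1** (Lower bound). *Let $\mathcal B$ be a group structure containing an instance that is not two-level. For every strategy and every integer $1\le n\le T$,*
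$$\int_{1/(16\sqrt{mn})}^{1/2}F(\delta)\,d\delta\ \ge\ \frac{\sqrt n}{256\,m^{7/2}}. \tag{1}$$

Here is the idea. The players act independently given the shared randomness. Hence an arm that is reliably pulled by exactly one player has an *owner*, who pulls it with probability above $1/2$. Ownership cannot change along a path of instances on which the arm stays reliably covered.

If two groups lie above $\mu_{(m+1)}$, we can merge and split them, and exchange the lower one with other arms, while a chosen arm stays on top. These paths force $m+1$ arms to have different owners, which is impossible. So coverage fails somewhere, and the failure extends over an interval of instances that the players cannot tell apart. This adapts the topological obstruction of Bubeck and Budzinski [2020] and Liu and Sellke [2022] to paths that respect the groups.

**Polynomial regime** Inequality (1) has two consequences.

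**Corollary 1.** *Under the assumption of Theorem 1:*

1. $\mathfrak C_T(\mathcal B)\ge c\sqrt T/\big(m^{7/2}\log(mT)\big)$.
2. *For every strategy there are scales $1=\delta_0>\dots>\delta_J=T^{-1/2}$ such that*
$$F(\delta)\ge\frac{c}{m^4\,\delta_k\delta_{k+1}\log T}\qquad\text{for all }k<J\text{ and }\delta\le\delta_k .$$

The obstacle is not ignorance of the groups. If $2q\le m<K$ and the arms are partitioned into *known* blocks of $q$ arms with equal means, (1) still holds (Appendix B).

**Logarithmic regime** Below the threshold, the change of measure of Pesquerel et al. [2021] still applies to the pooled observations.

**Proposition 1.** *Let $\mu$ have $\max(m,q)$ arms of mean $x$ and $N\ge2q$ arms of mean $y$, where $0<y<x<1$. Suppose that a sequence of strategies, indexed by $T$, has regret $o(T^\alpha)$ for every $\alpha>0$ on every instance of $\mathcal B_q$. Then*
$$\liminf_{T\to\infty}\frac{\mathcal R(\mu,T)}{\log T}\ge\frac Nq\cdot\frac{x-y}{\mathrm{kl}(y,x)} .$$

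For fixed $m$ and $q$, the order $K\log(T)/\Delta$ therefore cannot be improved in general.

## 3 Staggered thresholds for bandits with groups

Each player builds an ordered list of arms from her own estimates. The player who holds *role* $i$ pulls the $i$-th arm of her list.

**Parameters** The inputs are scales $1=\delta_0>\dots>\delta_J>0$. The choice $J=0$ is allowed and suffices for the logarithmic rate. The players share one number $\theta$, uniform on $[1,3/2]$. Let $L=\log(2mKT^3)$ and $w=4m+2$. Phase $j\ge1$ uses
$$u_j=2^{8-j},\qquad \omega_j=2mw\,u_j,\qquad n_j=\lceil4^jL/2\rceil,$$
and the *cap*
$$\gamma_j=\min\{\delta_k:1\le k\le J,\ \delta_k\ge4\omega_j\},\qquad \min\emptyset=\infty .$$
Note that $\gamma_j\ge4\omega_j$. We drop the index $j$ when the phase is fixed.

**Levels, ranks and margins** For $x\in[0,1]^K$, let $b(x)=x_{(m+1)}$ and define thresholds
$$\tau_\ell(x)=b(x)+\theta\,2^{-\ell}\min\{x_{(1)}-b(x),\gamma\},\qquad\ell\ge1 .$$
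Call an arm *high* if $x_a>b(x)$. At most $m$ arms are high. For a high arm $a$, define:

- its *level* $\ell_a=\min\{\ell:x_a>\tau_\ell(x)\}$;
- its *rank* $r_a$, its position among the high arms in the lexicographic order of $(\ell_a,a)$;
- its *margin* $M_a=\min_{\ell\le\ell_a}\min_{a'}|x_{a'}-\tau_\ell(x)|$;
- its *score* $z_a=(M_a/u-r_aw)_+$.

For the other arms, set $M_a=z_a=0$. The *depth* of any arm is $d_a=(b(x)-x_a)/u$.

**Slots** Each round has an offset $o\in\{0,2m+1\}$ and a target arm, common to all players. There is a *front slot* $(\ell,a)$ for each level and arm, and a *back slot* for each arm. The front slots come first, in lexicographic order. The back slots follow, starting with the target and then by index. Role $i$ opens
$$\begin{aligned}&\text{the front slot }(\ell_a,a)&&\text{if } z_a>o+m+i,\\ &\text{the back slot of }a&&\text{if } z_a\le o+m+1-i\ \text{ and }\ d_a\le2m+1-i.\end{aligned}\tag{2}$$
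Lemma 3 shows that at least $m$ slots are always open.

**Algorithm 1** `STAG`, run by player $p$ until round $T$

> **for** phases $j=1,2,\dots$ **do**
> &emsp;Let $x$ be the vector of own empirical means, with $0$ for arms not yet pulled
> &emsp;**for** each offset $o$, target arm and shift $s\in\{1,\dots,m\}$, in a fixed order, **do**
> &emsp;&emsp;Take the role $i\in\{1,\dots,m\}$ with $i\equiv p+s \pmod m$
> &emsp;&emsp;Pull the arm of the $i$-th open slot for $n_j$ rounds

**Intuition** The tests in (2) become stricter as $i$ grows, by more than the estimation error. The lists of successive roles are therefore nested, even when the players disagree, and nested lists cannot produce a collision.

Nested lists can, however, skip a very good arm. To prevent this, high arms migrate to the front as their margins become significant, and there each gets a fixed role. They migrate one at a time, so the $(m+1)$-th best arm provides all the spare room that is needed.

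Migration is delayed only when a mean lies close to a threshold. In a two-level instance, all high arms lie well above the first threshold, and all other arms lie well below it, so there is no costly delay.

Random thresholds proportional to a range of means come from Bubeck et al. [2021], and the use of a sequence of scales comes from Liu and Sellke [2022]. Choosing the $i$-th available item is reminiscent of distributed renaming [Attiya et al., 1990].

## 4 Regret analysis

**Theorem 2** (Upper bounds). *For any scales and any instance $\mu$, `STAG` has no collision with probability at least $1-T^{-2}$. Moreover:*

*(a) If $\mu$ is two-level, then*
$$\mathcal R(\mu,T)\le C\,\frac{m^6KL}{\Delta(\mu)} .$$

*(b) For every $\mu$, we have $\mathcal R(\mu,T)\le Cm^{9/2}\sqrt{KLT}/\delta_J$. If $\Delta(\mu)\ge\delta_{k+1}$ for some $k<J$, then*
$$\mathcal R(\mu,T)\le C\,\frac{m^7KL}{\delta_k\delta_{k+1}} .$$

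*(c) If $J=0$ and $\|\mu-\mu^\circ\|_\infty\le\eta$ for a two-level instance $\mu^\circ$, then*
$$\mathcal R(\mu,T)\le C\,\frac{m^6KL}{\Delta(\mu^\circ)}+22\,m\eta T .$$

**Theorem 3** (Classification). *Let $\mathcal B$ be a group structure.*

1. *If every instance of $\mathcal B$ is two-level, then $\mathfrak C_T(\mathcal B)\le Cm^6KL$.*
2. *Otherwise,*
$$\frac{c\sqrt T}{m^{7/2}\log(mT)}\le\mathfrak C_T(\mathcal B)\le Cm^{9/2}\sqrt{KLT}.$$
*In this case, for every strategy, some choice of scales makes the regret curve of `STAG` at most $Cm^{11}KL\log T$ times that strategy's curve on all of $[T^{-1/2},1]$.*

*For $\mathcal B_q$, the second case occurs if and only if $m\ge2q$ and $K\ge3q$.*

*Proof.* The first case is Theorem 2(a). The bounds on $\mathfrak C_T$ in the second case follow from Corollary 1 and from Theorem 2(b) with $J=0$. For the comparison of curves, run `STAG` with the scales given by Corollary 1.

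An instance fails to be two-level exactly when it has at least three groups and the best two contain at most $m$ arms in total. In $\mathcal B_q$ this requires $m\ge2q$ and $K\ge3q$. Conversely, under these conditions, groups of sizes $q,q,K-2q$ in decreasing order of means give such an instance. ∎

**Discussion** With $J=0$, one strategy attains the logarithmic rate on every group structure where any strategy can. It does not need to know the structure. If the structure is absent, it keeps a $\sqrt T$ guarantee, and if the ties are only approximate, part (c) applies.

Parts (a) and (c) hold for each fixed $\theta$, so they need no shared randomness. The proof of Theorem 2 uses only that rewards lie in $[0,1]$. It also allows arbitrary feedback after a collision, because none occurs on the event that we analyse.

We have not optimized the constants or the powers of $m$. The bound (a) also does not contain the factor $1/q$ that one player can gain by knowing $q$.

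## 5 Examples

Theorem 3 reduces each case below to asking whether the two best groups can have at most $m$ arms in total. We always assume $m<K$.

| Group structure | The rate $\log(T)/\Delta$ is attainable if and only if |
|---|---|
| All instances | $m=1$ |
| At most $d$ distinct means | $m=1$ or $d\le2$ |
| At least $q$ optimal arms | $m\le q$ |
| All groups have at least $q$ arms | $m<2q$ or $K<3q$ |
| All group sizes are multiples of $q$ | $m<2q$ |

The first row is due to Liu and Sellke [2022]. The second shows that three distinct means already create the full difficulty. The third and fourth show that ties among *suboptimal* arms matter. The analysis of `IMED-EC` uses only the size of the best group, whereas here the other groups raise the admissible number of players from $q$ to $2q-1$.

## 6 Conclusion

Unknown groups of equal arms can replace communication, and we have identified exactly when they do. Under the minimum-size assumption of Pesquerel et al. [2021], with $K\ge3q$, the complexity jumps from at most logarithmic in $T$ to about $\sqrt T$ when the number of players reaches $2q$. The optimal joint dependence on $m$, $K$ and $q$ below this threshold remains open.

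## A Notations and basic properties

Write $b=b(\mu)=\mu_{(m+1)}$. Since $V^\star=mb+\sum_a(\mu_a-b)_+$, every set $P$ of $m$ arms satisfies
$$V^\star-\mu(P)=\sum_{a\notin P}(\mu_a-b)_++\sum_{a\in P}(b-\mu_a)_+ . \tag{3}$$

**Lemma 1** (Gaps). *Every high arm of $\mu$ has $\mu_a-b\ge\Delta(\mu)$. A set of $m$ arms is optimal if it contains all high arms and all its arms have $\mu_a>b-\Delta(\mu)$.*

*Proof.* Sort the arms by decreasing mean, and take the first $m$. Replacing a high arm $a$ by the $(m+1)$-th arm loses $\mu_a-b>0$. This proves the first claim.

The second claim is clear if $m$ arms are high. Otherwise the first $m$ arms include one of mean $b$. Replacing it by an arm with $\mu_a<b$ shows that $b-\mu_a\ge\Delta(\mu)$. Hence the given set contains no arm below $b$, and (3) vanishes. ∎

**Lemma 2** (Stability). *If $\|x-y\|_\infty\le\varepsilon$, then $|M_a(x)-M_a(y)|\le2\varepsilon$. If also $M_a(x)>2\varepsilon$, then $a$ is high in $y$, with the same level and rank as in $x$.*

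*Proof.* With $\lambda=\theta2^{-\ell}\in(0,1)$,
$$\tau_\ell(x)=\min\{(1-\lambda)b(x)+\lambda x_{(1)},\ b(x)+\lambda\gamma\}.$$
This is 1-Lipschitz in the supremum norm. So each difference $x_{a'}-\tau_\ell(x)$ changes by at most $2\varepsilon$ when $x$ is replaced by $y$.

If $M_a(x)>2\varepsilon$, none of these differences changes sign for $\ell\le\ell_a(x)$. The arms of each level up to $\ell_a(x)$ are then unchanged. This gives the second claim, and $M_a(y)\ge M_a(x)-2\varepsilon$. That inequality is trivial if $M_a(x)\le2\varepsilon$. Exchanging $x$ and $y$ completes the proof. ∎

Margins are nonincreasing in the rank. Therefore, for any vector,
$$r_a<r_{a'}\ \text{ and }\ z_{a'}>0\quad\Longrightarrow\quad z_a\ge z_{a'}+w. \tag{4}$$

## B Proof of the regret lower bounds

### Proof of Theorem 1

**Step 1: segments of instances.** Take an instance of $\mathcal B$ that is not two-level. Its two best groups have sizes $\alpha,\beta\ge1$ with $\alpha+\beta\le m$. For sets of arms $A\subset W$ with $|A|=\alpha$ and $|W|=\alpha+\beta$, define the segment $(A,W)$ by
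$$\mu^s=\tfrac14+\tfrac12\big(\mathbf 1_A+s\,\mathbf 1_{W\setminus A}\big),\qquad s\in[0,1].$$
By Definition 2 it lies in $\mathcal B$. Its endpoint $\mu^0$ depends only on $A$, and $\mu^1$ only on $W$.

We have $V^\star=m/4+\sum_a(\mu^s_a-1/4)$. Hence $\Delta(\mu^s)\ge s/2$. Also, a round costs at least $1/2$ if some $a\in A$ is not pulled by exactly one player.

**Step 2: intersecting paths.** For each pair of distinct arms $a,a'\in\{1,\dots,m+1\}$, fix a set $W_{\{a,a'\}}$ of size $\alpha+\beta$ containing both.

Fix $a$. Any two of its $m$ sets $W_{\{a,a'\}}$ can be transformed into each other by at most $m-1$ exchanges of one arm, keeping $a$ throughout. For each exchange $W\to W'$, choose $A\subseteq W\cap W'$ of size $\alpha$ with $a\in A$. This is possible because $\beta\ge1$. The segments $(A,W)$ and $(A,W')$ meet at $s=0$.

Chaining the $m$ sets gives a connected union $\Gamma_a$ of at most $2(m-1)^2$ segments, each with $a\in A$. The $m$ sets are not all equal, since together they cover $m+1$ arms. So $\Gamma_a$ contains the endpoint associated with each of them. Consequently, $\Gamma_a\cap\Gamma_{a'}\neq\emptyset$ for all $a\ne a'$. There are at most $2m^3$ pairs consisting of an arm $a$ and a segment of $\Gamma_a$.

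**Step 3: coverage must fail.** Fix a round $t\le n$ and condition on the shared randomness. The players' actions are now independent. Let $\pi_p(a,\mu)$ be the probability that player $p$ pulls $a$ in round $t$. It is a polynomial in $\mu$. Let $f_a(\mu)$ be the probability that $a$ is not pulled by exactly one player. Then
$$1-f_a(\mu)\le\mathbb P(\text{an odd number of players pull }a)=\frac12\Big(1-\prod_{p}\big(1-2\pi_p(a,\mu)\big)\Big).$$

Suppose that $f_a<1/2$ on all of $\Gamma_a$, for every $a\le m+1$. Then the product is negative on $\Gamma_a$. So no $\pi_p(a,\mu)$ equals $1/2$ there, and the set
$$O_a=\{p:\pi_p(a,\mu)>1/2\}$$
is nonempty. By continuity and connectedness, $O_a$ is the same for all $\mu\in\Gamma_a$.

At a point of $\Gamma_a\cap\Gamma_{a'}$, no player can pull each of $a$ and $a'$ with probability above $1/2$. Thus $O_1,\dots,O_{m+1}$ are disjoint nonempty sets of players, which is impossible. Hence, for some $a$ and some segment of $\Gamma_a$, there is $s_0$ with $f_a(\mu^{s_0})\ge1/2$.

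**Step 4: the failure extends to an interval.** On a segment, all means lie in $[1/4,3/4]$. The Kullback–Leibler divergence between one observation under $\mu^s$ and under $\mu^{s_0}$ is therefore at most $\frac43(s-s_0)^2$. There are at most $mn$ observations before round $t$. The chain rule and Pinsker's inequality give
$$|f_a(\mu^s)-f_a(\mu^{s_0})|\le\sqrt{mn}\,|s-s_0| .$$

Put $\rho=1/(4\sqrt{mn})$. Then $f_a(\mu^s)\ge1/4$ on a subinterval of $[\rho/2,1]$ of length at least $\rho/2$. On that interval, the conditional expected regret of round $t$ is at least $1/8$.

Sum over all pairs of an arm and a segment, average over the shared randomness, and sum over $t\le n$. Since the regret of every round is nonnegative,
$$2m^3\int_{\rho/2}^1F(s/2)\,ds\ \ge\ \frac{n\rho}{16}=\frac1{64}\sqrt{\frac nm}.$$
Substituting $\delta=s/2$ gives (1). ∎

**Known blocks.** Suppose the arms form known blocks of size $q$, and $2q\le m<K$. Let $Q(a)$ be the block of $a$. In Step 2, let $\Gamma_a$ consist of the segments $(Q(a),Q(a)\cup Q(a'))$ for $a'\le m+1$ outside $Q(a)$. These sets are connected, intersect pairwise and respect the blocks. There are at most $m(m+1)\le 2m^3$ pairs of an arm and a segment. Steps 3 and 4 apply unchanged.

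### Proof of Corollary 1

If $\Delta(\mu)\mathcal R(\mu,T)\le D$ on $\mathcal B$, then $F(\delta)\le D/\delta$. The integral in (1) with $n=T$ is then at most $D\log(8\sqrt{mT})$. This proves the first claim.

For the second, first note that $F(1)\ge1/(m+1)$. Indeed, the first round does not depend on $\mu$, and some arm $a\le m+1$ is left unpulled in it with probability at least $1/(m+1)$. Take $\mu=\mathbf 1_A$ with $a\in A$ and $|A|=\alpha$. This instance lies in $\mathcal B$ and has gap $1$.

We build the scales upwards from $T^{-1/2}$. Given the current scale $x<1$, put $n=\lfloor1/(1024mx^2)\rfloor\le T$.

- If $n\ge1$, then $1/(16\sqrt{mn})\ge2x$, and (1) gives $\int_{2x}^{1/2}F\ge c/(m^4x)$. So some $\delta\in[2x,1/2]$ has $\delta F(\delta)\ge c/(m^4x\log T)$. Take this $\delta$ as the next scale.
- If $n=0$, then $1/x<32\sqrt m$, so $F(1)\ge c/(m^{3/2}x)$. Take $1$ as the next scale and stop.

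Each step of the first kind at least doubles the scale, so the process ends. The claim follows because $F$ is nonincreasing. ∎

### Proof of Proposition 1

Fix a set $Q$ of $q$ suboptimal arms, and raise their means to $\lambda\in(x,1)$. Since $N\ge2q$, the new instance $\mu'$ lies in $\mathcal B_q$. Let $N_Q$ count all pulls of arms in $Q$, and let $E=\{N_Q\ge T/2\}$.

Under $\mu$, each pull of a suboptimal arm costs at least $x-y$. Under $\mu'$, each round with no pull in $Q$ costs at least $\lambda-x$. So $\mathbb P_\mu(E)$ and $\mathbb P_{\mu'}(E^c)$ are $o(T^{\alpha-1})$ for every $\alpha>0$. The chain rule and data processing give
$$\mathbb E_\mu[N_Q]\,\mathrm{kl}(y,\lambda)\ge\mathrm{kl}\big(\mathbb P_\mu(E),\mathbb P_{\mu'}(E)\big)\ge(1-o(1))\log T .$$
Average over $Q$, multiply by $(x-y)N/q$, and let $\lambda\downarrow x$. ∎

## C Proof of the regret upper bounds

We first analyse one round with accurate estimates. We then show that the players gather the samples they need, and finally sum the regret. Lemmas 3 and 4 hold for every fixed $\theta$.

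### One round

Fix a phase. Call $x$ *accurate* if $\|x-\mu\|_\infty<u/4$.

**Lemma 3** (Nested lists). *For every vector $x$, each role opens at least $m$ slots, and at most one per arm. If the roles use accurate vectors, possibly all different, then:*

1. *They pull distinct arms, each with $\mu_a>b-(2m+1)u$.*
2. *If $z_a(\mu)>o+2m+\frac12$, then role $r_a(\mu)$ pulls $a$.*
3. *Suppose that fewer than $m$ arms have $z_a(\mu)>0$. For each arm $a$ with $b-\mu_a\le mu$, there are an offset and a role such that this role pulls $a$ when $a$ is the target. They do not depend on which accurate vectors are used.*

*Proof.* The two conditions on $z_a$ in (2) exclude each other. At least $m+1$ arms have $d_a\le0$. Such an arm has no open slot only if $z_a\in(o+m+1-i,\ o+m+i]$. This interval consists of positive numbers and is shorter than $w$. By (4), it contains the score of at most one arm. This proves the first statement.

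Let $x$ be accurate. A positive score means a margin larger than $wu$. So by Lemma 2, an arm with positive score in $x$ or in $\mu$ is high in both, with the same level and rank. It follows that for every arm
$$|z_a(x)-z_a(\mu)|<\tfrac12,\qquad|d_a(x)-d_a(\mu)|<\tfrac12 . \tag{5}$$

*Claim 1.* Let $i<i'$. By (5), the scores and depths computed by these two roles differ by less than $1$. Each test in (2) is stricter for $i'$ by at least $1$. Hence every slot open for $i'$ is open for $i$.

The $i$-th open slot of role $i$ thus comes no later than the $i$-th open slot of role $i'$, and strictly before its $i'$-th. The two chosen slots are distinct and both open for role $i$. They therefore belong to distinct arms.

An arm with an open front slot is high in $\mu$. An arm with an open back slot has $d_a(\mu)<2m+\frac12$. This gives the bound on $\mu_a$.

*Claim 2.* For every accurate $x$, we have $z_a(x)>o+2m$ and $r_a(x)=r_a(\mu)$. By (4), the front slots of all arms of rank at most $r_a$ are open. They are the first $r_a$ open slots.

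*Claim 3.* The two intervals $[o+\frac12,\ o+2m+\frac12]$, for $o\in\{0,2m+1\}$, are disjoint. Both lie in an interval of positive numbers of length $4m+1<w$. By (4), one of them contains no score of $\mu$. Choose that offset, and let
$$H=\{a':z_{a'}(\mu)>o+2m+\tfrac12\}.$$
Then $|H|<m$. If $a\in H$, apply Claim 2.

Now let $a\notin H$. By (5), every arm outside $H$ has score below $o+1$ in every accurate vector. So the open front slots are exactly those of $H$. Since also $d_a(x)<m+\frac12$, the back slot of $a$ is open for every role. When $a$ is the target, role $|H|+1$ pulls it. ∎

### All phases

Give each player an independent sequence of samples for each arm. Let $\mathcal E$ be the event that, for every player, arm and $n\le T$, the average of the first $n$ samples is within $\sqrt{L/(2n)}$ of its mean. Hoeffding's inequality gives $\mathbb P(\mathcal E^c)\le T^{-2}$. On $\mathcal E$, an estimate based on at least $n_j$ samples has error at most $2^{-j}=u_j/256$.

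The players eventually stop sampling some arms, so their vectors need not stay accurate. The next lemma shows that the outdated coordinates do no harm.

**Lemma 4** (Invariant). *On $\mathcal E$, in every round of phase $j$, the players pull a set $P$ of $m$ distinct arms such that*

*(I) every $a\in P$ has $\mu_a\ge b-\omega_j$;*

*(II) every arm with $M_a(\mu)\ge\omega_j$ belongs to $P$.*

*Proof.* Let $g=\mu_{(m)}-b$. Let $G_j$ be the margin in $\mu$ of the arm of rank $m$, computed with cap $\gamma_j$. Set $G_j=0$ if there is no such arm. The threshold of that arm's level lies between $b$ and $\mu_{(m)}$, so $G_j\le g/2$.

Call phase $j$ *active* if $G_j\le\omega_j/2=mwu_j$. In particular, every phase with $\omega_j\ge g$ is active. We prove the lemma by induction on $j$, together with the following statement.

*(III) After a completed active phase $j$, all estimates of arms with $b-\mu_a\le mu_j$ have error at most $u_j/256$.*

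We declare a fictitious phase $0$ active, with $u_0=256$. It satisfies (III) trivially. Now fix $j\ge1$, and let $x$ be any player's vector in phase $j$.

**Case 1: $\gamma_j\le g/2$.** Here $\omega_j\le g/8$. For an arm $a$, put
$$h=\max\{g/(2mw),\ (b-\mu_a)/m\}.$$
The last phase $j'$ with $u_{j'}\ge h$ precedes $j$, is active, and has $u_{j'}<2h$. By (III),
$$|x_a-\mu_a|\le\max\{g,\ b-\mu_a\}/128 .$$
So $x$ and $\mu$ have the same $m$ best arms, and $x_{(m)}-b(x)\ge g/2\ge\gamma_j$.

Since $\tau_1(x)-b(x)\in[\gamma_j/2,3\gamma_j/4]$, all these arms have level $1$ and margin at least $\gamma_j/4\ge\omega_j$. Their scores are at least $mw>4m+1$, so their front slots are open for every role and offset. Role $i$ pulls the $i$-th of them by index, which proves (I) and (II). The same computation applied to $\mu$ gives $G_j\ge\omega_j$, so the phase is not active.

**Case 2: $\gamma_j>g/2$.** Put $v=\max\{u_j,\ G_j/(2mw)\}$. All phases $j'$ with $u_{j'}\ge2v$ precede $j$. We claim that at most three of them are inactive.

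Let $j_1$ be the first phase with cap $\gamma_j$. The phases under consideration with $j'\ge j_1$ have $G_{j'}=G_j\le mwu_{j'}$, so they are active. If $\gamma_j=\infty$, then $j_1=1$ and the claim follows. Otherwise, the definition of the cap gives $\gamma_j<4\omega_{j_1-1}=8\omega_{j_1}$, so $g<16\omega_{j_1}$. All phases up to $j_1-4$ are then active, and the claim again follows.

For an arm $a$, put $h=\max\{2v,\ (b-\mu_a)/m\}\le u_0$. By the claim, some earlier active phase has $h\le u_{j'}<16h$. Statement (III) gives
$$|x_a-\mu_a|\le\tfrac1{16}\max\{2v,\ (b-\mu_a)/m\}. \tag{6}$$

Call $a$ *deep* if $b-\mu_a>3mv$. Let $\tilde x$ be $x$ with its deep coordinates replaced by the true means. By (6),
$$\|\tilde x-\mu\|_\infty\le3v/16<v/4 .$$
In both $x$ and $\tilde x$, the deep coordinates lie below $b-\frac{45}{16}mv$, while at least $m+1$ coordinates are at least $b-\frac3{16}v$. So the deep arms have depth greater than $2m$, and their slots are closed. They affect no threshold. They affect no margin either, because the $(m+1)$-th largest coordinate is closer to every threshold. Thus $x$ and $\tilde x$ lead to the same actions.

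Suppose first that $v=u_j$. Then $\tilde x$ is accurate, and Lemma 3 applies.

- Claim 1 gives distinct arms and (I).
- If $M_a(\mu)\ge\omega_j$, then $z_a(\mu)\ge mw>o+2m+\frac12$. Claim 2 gives (II).
- If the phase is active, fewer than $m$ arms have positive score. Each player holds each role for $n_j$ rounds with each offset and target. Claim 3 gives (III).

Suppose now that $v>u_j$. Then $G_j=2mwv$, and the phase is not active. All $m$ high arms of $\mu$ have margin at least $G_j$. By Lemma 2 they have the same ranks in $\tilde x$, with scores at least
$$\frac{G_j-v/2}{u_j}-mw\ \ge\ mw-\frac12\ >\ 4m+1 .$$
So role $i$ pulls the arm of rank $i$ in $\mu$. This proves (I) and (II), and completes the induction. ∎

### Proof of Theorem 2

By Lemma 4 there is no collision on $\mathcal E$. The complement of $\mathcal E$ contributes at most $m/T$ to the regret, which each stated bound absorbs. We work on $\mathcal E$.

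Phase $j$ has at most $2Kmn_j\le2KmL4^j$ rounds, and $\omega_j\le Cm^22^{-j}$. Let $j(t)$ be the phase of round $t$, so that $t\le3KmL4^{j(t)}$. Summing a geometric series in the first case, and $t^{-1/2}$ in the second, gives for every $\delta>0$
$$\sum_{t\le T}\omega_{j(t)}\mathbf 1\{\omega_{j(t)}\ge\delta\}\le\frac{Cm^5KL}{\delta},\qquad \sum_{t\le T}\omega_{j(t)}\le Cm^{5/2}\sqrt{KLT}. \tag{7}$$

**Parts (a) and (c).** For (a), take $\mu^\circ=\mu$ and $\eta=0$. Thus in both parts, either $\eta=0$ or $\gamma=\infty$. Fix a round, and put
$$\omega'=\omega+2\eta,\qquad b^\circ=b(\mu^\circ),\qquad D=\mu^\circ_{(1)}-b^\circ .$$
By (I), every $a\in P$ has $\mu_a^\circ\ge b^\circ-\omega'$.

No coordinate of $\mu^\circ$ lies strictly between $b^\circ$ and $b^\circ+D$. So every high arm of $\mu^\circ$ has level $1$ and margin at least $\min(D,\gamma)/4$. If such an arm is missing from $P$, then (II) and Lemma 2 give $\min(D,\gamma)<4\omega'$. Since $\gamma\ge4\omega'$ in both parts, this means $D<4\omega'$.

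By (3), the loss of $P$ under $\mu^\circ$ is at most $5m\omega'$. By Lemma 1, it is zero when $4\omega'\le\Delta(\mu^\circ)$. The loss under $\mu$ is larger by at most $2m\eta$. Separating the cases $\omega\ge2\eta$ and $\omega<2\eta$ gives
$$V^\star-\mu(P)\le10m\,\omega\,\mathbf 1\{8\omega>\Delta(\mu^\circ)\}+22m\eta .$$
The first bound in (7) proves (a) and (c).

**Part (b).** By (3), (I) and (II), the loss in a round is at most
$$m\omega+\sum_{a\text{ high}}(\mu_a-b)\,\mathbf 1\{M_a(\mu)<\omega\}. \tag{8}$$
This expression is random only through $\theta$.

Fix a high arm $a$. Put $y=\min(\mu_a-b,\gamma)$ and $t_\ell=\tau_\ell(\mu)-b$. Then $t_\ell\ge y/2$ for all $\ell\le\ell_a$. Indeed, $t_1\ge y/2$, and if $\ell_a\ge2$ then $\mu_a-b\le t_{\ell_a-1}=2t_{\ell_a}$.

Each $t_\ell$ is uniform on an interval of the form $[\sigma,3\sigma/2]$, and these intervals are disjoint. So the sum of their densities at a point $t$ is at most $3/t$.

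Suppose that $y>2\omega$. If $M_a(\mu)<\omega$, some threshold with $t_\ell\ge y/2$ is within $\omega$ of a mean. That mean exceeds $b$, so it belongs to one of at most $m$ high arms. A union bound gives
$$\mathbb P_\theta\big(M_a(\mu)<\omega\big)\le m\cdot2\omega\cdot\frac6y=\frac{12m\omega}{y}.$$
This bound is trivial when $y\le2\omega$. Since $(\mu_a-b)/y\le1/\min(\gamma,1)$, the expectation of (8) is at most
$$\frac{13m^2\omega}{\min(\gamma,1)}. \tag{9}$$
We always have $\min(\gamma,1)\ge\delta_J$. The second bound in (7) proves the first statement of (b).

Finally, let $\Delta(\mu)\ge\delta_{k+1}$. If $4\omega\le\delta_{k+1}$, then $4\omega\le\gamma\le\Delta(\mu)$. By Lemma 1, every high arm is at least $\gamma$ above $b$. It therefore has level $1$ and margin at least $\gamma/4\ge\omega$. By (I), (II) and Lemma 1, the round has no regret.

In all other rounds, $\omega>\delta_{k+1}/4$ and $\min(\gamma,1)\ge\delta_k$. Combining (9) with the first bound in (7) gives regret at most $Cm^7KL/(\delta_k\delta_{k+1})$. ∎
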